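# Sharp Stability of Heavy-Hitter Attention, With and Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ram et al. (2025) bound the stability of top-$k$ attention using the dispersion $\delta$ of the retained scores and their separation $\Delta$ from the masked scores. Their constants for the softmax, the input and the query-key matrix all contain the product $e^{\delta}(1+1/\Delta)$. We determine the optimal constants: exactly for the softmax, and up to absolute factors for the attention layer. The product becomes a maximum, $e^\delta$ is capped at $k$, and dispersion drops out of the query-key constant. For a model with $\tau$ blocks, the factor $(e^\delta/\Delta)^\tau$ in the Lipschitz constant of the loss becomes $1/\Delta$. We then remove the separation assumption. Under a Gaussian perturbation of the query-key matrix, top-$k$ attention is stable in expectation with respect to that matrix on every bounded input. For $L$ tokens in dimension $d$ and $k\le\sqrt L$, the optimal per-token constant grows as $\min\{d,\log L\}^{1/4}$. A noisy-score variant is also stable with respect to its input.

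## 1 Introduction

A transformer (Vaswani et al., 2017) updates each token with a softmax-weighted average of the tokens in its context. Sparse attention restricts this average to $k$ tokens. These may be fixed in advance, or chosen as the *heavy hitters* with the largest scores (Gupta et al., 2021).

Ram et al. (2025) observed that heavy-hitter attention trains faster than full attention, and proposed an explanation through stability. Their main result (their Theorem 5) bounds the stability constants of a heavy-hitter layer, allowing the mask to change. It leaves two issues open. The comparison with full attention is between upper bounds, so it may not reflect the true constants. The theorem also assumes a positive separation, which fails somewhere on every continuous path along which a mask changes.

**Contributions.** We ask: "How stable is heavy-hitter attention, and is separation needed?" Our answers are as follows.

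- (§4.1) The loss has a Lipschitz bound that is free of the dispersion and of the number of queries per key. It contains $1/\Delta$ only once, at any depth.
- (§4.2) We prove the sharp form of the heavy-hitter theorem under weaker hypotheses.
  - We compute the stability constant of the top-$k$ softmax exactly.
  - We give matching upper and lower bounds for full, regular and heavy-hitter attention. Heavy hitters can improve input stability by an unbounded factor, but query-key stability by at most a factor of 9.
- (§4.3) We prove stability in expectation with no assumption on dispersion or separation. For Gaussian perturbations we prove a matching lower bound.

**Outline.** Section 2 reviews earlier results and Section 3 fixes the model. Section 4 states the theorems, and Section 5 concludes. The appendices contain the limitations and all proofs.

## 2 Related Work

**Stability with a fixed mask.** Kim et al. (2021) show that self-attention is not globally Lipschitz. Castin et al. (2024) find its growth with sequence length in the Frobenius norm, using inputs in which one token attracts many queries. Edelman et al. (2022) and Emadi (2026) give length-independent bounds in the maximum token norm. Nair (2025) shows that softmax is $1/2$-Lipschitz in every $\ell_p$ norm. Bounds in terms of the score range appear in Y. Li et al. (2023) and Park et al. (2026). Fan and Tan (2026) treat sparse attention with a fixed support.

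These results do not cover a change of mask. We reuse their standard Jacobian estimates, the maximum token norm, and the idea of a single attracting key.

**Stability with a changing mask.** It is well known that a perturbation smaller than half the separation preserves the top-$k$ set; see, for example, B. Li et al. (2026). The bounds of Ram et al. (2025), listed in Table 1, are the best we know that hold across mask changes.

We keep their model, norms and parameters, and determine the optimal constants.

**Stability through perturbation.** Kalai and Vempala (2005) stabilize a maximizer with exponential noise, and Shazeer et al. (2017) add noise to top-$k$ gating. Goldberg et al. (2026) bound the sensitivity of Gumbel top-$k$ inclusion probabilities through a threshold representation. Abernethy et al. (2014) and Berthet et al. (2020) control Hessians of smoothed convex potentials by integration by parts. Ramsauer et al. (2021) view attention as the gradient of log-sum-exp.

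Section 4.3 builds on these ideas. Standard smoothing bounds control the distance between two expected outputs. We control the expected distance between two outputs under the same noise, which is a larger quantity. The resulting exponent $1/4$ is reminiscent of Ball's (1993) bound on Gaussian perimeter.

## 3 Problem Setup

**Notation.** Let $[L]=\{1,\dots,L\}$. An input $X\in\mathbb R^{d\times L}$ has columns $x_1,\dots,x_L$, and $\|X\|_{2,1}=\sum_j\|x_j\|$. Unmarked norms are Euclidean or spectral. The norm of a tuple of matrices is the largest of their norms. For $h\in\mathbb R^L$ and $A\subseteq[L]$, write $|h|_A=\sum_{j\in A}|h_j|$. The symbol $\asymp$ hides absolute constants.

**Masked softmax.** Query $i$ has scores $z^i=X^\top Wx_i$ and a set $S_i$ of $k$ unmasked keys. Its weight vector $p^i$ is the softmax of $z^i$ on $S_i$, extended by zero. The attention output is
$$\mathsf A_{W,V}(X)_{:i}=VXp^i .$$
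A *$k$-regular* mask has fixed sets $S_i$, and each key lies in exactly $k$ of them. Full attention is the case $k=L$. A *heavy-hitter* mask, with $k<L$, retains the $k$ largest scores and breaks ties by index. We denote its weights by $\mathrm{softmax}_k(z)$.

**Transformer block.** With tokenwise layer normalization $\mathsf{LN}$ and activation $\sigma$, a block is
$$\mathsf{TF}(X)=\mathsf{LN}\big(\tilde X+R^\top\sigma(P\tilde X)\big),\qquad \tilde X=\mathsf{LN}\big(X+\mathsf A_{W,V}(X)\big).$$

**Complete model and training.** Each token is embedded as a column of a matrix $T$ plus a fixed position vector. The model $f_\Theta$ applies $\tau$ blocks, averages the tokens, and multiplies by a readout matrix $\Phi$. The tuple $\Theta$ contains $T$, $\Phi$ and all block matrices. The objective $\mathcal L(\Theta)$ is the average of a loss $\ell(y,f_\Theta(\cdot))$ over the training set.

## 4 Theoretical Understanding

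Throughout, $\|x_j\|\le\Xi$ and $\|V\|\le\Upsilon$. Except in Theorem 5, we also assume $\|W\|\le\Gamma$. Barred quantities obey the same bounds. Put $G=\Gamma\Xi^2$, and fix $\delta,\Delta>0$ and $\beta\ge1$.

**Definition 1** (after Ram et al., 2025). For scores $z$ with unmasked set $S$, let
$$\mathrm{disp}(z)=\max_S z-\min_S z,\qquad \mathrm{sep}(z)=\min_S z-\max_{[L]\setminus S}z .$$
For a regular mask, $(X,W)$ is *admissible* if $\mathrm{disp}(z^i)\le\delta$ for all $i$. For a heavy-hitter mask we also require that $\mathrm{sep}(z^i)\ge\Delta$ for all $i$, and that each key lies in at most $\beta k$ of the sets $S_i$.

**Definition 2.** Let $\lambda_X^*$ and $\lambda_W^*$ be the smallest constants such that
$$\|\mathsf A_{W,V}(X)-\mathsf A_{W,V}(\bar X)\|_{2,1}\le\lambda_X^*\|X-\bar X\|_{2,1},$$
$$\|\mathsf A_{W,V}(X)-\mathsf A_{\bar W,V}(X)\|_{2,1}\le\lambda_W^*\|W-\bar W\|$$
whenever the two pairs being compared are admissible.

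Ram et al. also assume separation for the mixed scores $\bar X^\top WX$, which we do not need. Their constant $L\Xi$ for changes in $V$ holds for every mask, and we leave it as it is.

### 4.1 From Separation to the Loss Lipschitz Constant

Multiplying per-block constants, as in Ram et al. (2025, Theorem 2), produces a factor $(\beta e^\delta/\Delta)^\tau$. This can be avoided. A small parameter change alters no mask in any block, while the effect of a large one is limited by the size of the output.

**Theorem 1.** *Suppose that $\ell(y,\cdot)$ is $\alpha$-Lipschitz, $\mathsf{LN}$ is $\zeta$-Lipschitz, and $\sigma$ is $\lambda_\sigma$-Lipschitz with $\sigma(0)=0$. For both $\Theta$ and $\bar\Theta$, suppose that $\|P\|,\|R\|\le B$, that $\|\Phi\|\le1$, and that all embedded tokens and outputs of $\mathsf{LN}$ have norm at most $\Xi$. Define*
$$\Lambda=\zeta^2(1+\lambda_\sigma B^2)\big(1+\Upsilon(1+2G)\big),\qquad K=\zeta^2(1+\lambda_\sigma B^2)(\Xi+\Upsilon\Xi^3)+2\zeta\lambda_\sigma B\Xi,$$
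*and $Q=\max\{1,\Lambda\}^\tau(1+\tau K)$. If every score vector of the heavy-hitter model at $\Theta$ has separation at least $\Delta$ on the training set, then*
$$|\mathcal L(\Theta)-\mathcal L(\bar\Theta)|\le\alpha\max\Big\{Q+\Xi,\ \frac{8GQ+4\Xi^3}{\Delta}\Big\}\|\Theta-\bar\Theta\| .$$

The constant $Q$ does not involve $\delta,\Delta,\beta,k$ or $L$, and no separation is assumed at $\bar\Theta$. The proof is in Appendix B.

### 4.2 Sharp Constants for Sparse Softmax

Dispersion enters through the quantities
$$\mu=\min\{k,e^\delta\},\qquad \rho=\frac{e^\delta}{e^\delta+k-1},\qquad \kappa_n=\max_{1\le a\le e^\delta}\frac{2a(n-1)}{(a+n-1)^2},\qquad \kappa=\kappa_k .$$
Here $\rho$ is the largest possible attention weight. For $k\ge2$, we have $\kappa=2\rho(1-\rho)$ if $\rho\le1/2$, and $\kappa=1/2$ otherwise.

We begin with fixed masks, which are the baseline (Appendix C.1).

**Theorem 2.** *For every $k$-regular mask with $2\le k\le L$, if $d\ge4$ and $\delta\le G/8$, then*
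$$\tfrac1{18}\Upsilon\mu(1+G)\le\lambda_X^*\le\Upsilon\mu(1+4G),\qquad \big(1-\tfrac1k\big)\Upsilon L\Xi^3\le\lambda_W^*\le\Upsilon L\Xi^3 .$$

With a heavy-hitter mask, a perturbation can reweight the retained keys or exchange some of them. An exchange can always be made at the lowest retained score, where a key has weight at most $1/k$. The two effects therefore draw on separate parts of the perturbation (Appendix C.2).

**Theorem 3.** *Let $1\le k<L$. The smallest $\xi$ such that*
$$\|\mathrm{softmax}_k(z)-\mathrm{softmax}_k(\bar z)\|_1\le\xi\|z-\bar z\|_1$$
*for all $z,\bar z$ with dispersion at most $\delta$ and separation at least $\Delta$ is exactly*
$$\xi^*=\max\Big\{\kappa,\ \frac1{k\Delta}\Big\}.$$

Ram et al. state the constant $e^\delta(1+1/\Delta)/k$, which is at least $\xi^*$ whenever $\Delta\le1$. For $k\ge3$, small $\delta$ and large $\Delta$, it falls below $\xi^*$. The reason is a missing factor of 2 in their fixed-mask lemma; the version in Park et al. (2026) includes this factor.

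Our main result for the attention layer is the following (Appendices C.2 and C.3).

**Theorem 4.** *Let $\omega=\max\{2\mu,1/\Delta\}$ if $\Delta<1$, and $\omega=\mu$ if $\Delta\ge1$.*

*(i) Heavy-hitter attention satisfies*
$$\lambda_X^*\le\Upsilon\big(\beta\mu+2(\beta+1)G\omega\big),\qquad \lambda_W^*\le\Upsilon L\Xi^3\max\{1,2/\Delta\}.$$

*(ii) Suppose that $k\ge2$, that $2k$ divides $L$, that $\beta k\le L$ is an integer, that $4\Delta+\delta\le G/8$, and that $d\ge C\log L$ for a suitable absolute constant $C$. With $\Pi=\Upsilon\beta\big((1+G)\mu+G/\Delta\big)$,*
$$\frac{\Pi}{41}\le\lambda_X^*\le8\Pi,\qquad \lambda_W^*\ge\Upsilon L\Xi^3\max\Big\{\frac19,\frac1{2\Delta}\Big\}.$$

**Table 1.** Stability constants of heavy-hitter attention.

| | Ram et al. (2025), Theorem 5 | Optimal value |
|---|---|---|
| $\xi$ | $e^\delta(1+1/\Delta)/k$ | $=\max\{\kappa,1/(k\Delta)\}$ |
| $\lambda_X$ | $e^\delta\Upsilon\big(\beta+2(\beta+1)G(1+1/\Delta)\big)$ | $\asymp\Upsilon\beta\big((1+G)\min\{k,e^\delta\}+G/\Delta\big)$ |
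| $\lambda_W$ | $2e^\delta\Upsilon L\Xi^3(1+1/\Delta)$ | $\asymp\Upsilon L\Xi^3(1+1/\Delta)$ |

Since $\mu\le e^\delta$ and $\omega\le e^\delta(1+1/\Delta)$, part (i) improves the earlier bounds for all parameter values. For ListOps, Ram et al. report $\delta=9.67$ and $\Delta=0.002$ at their most conservative percentiles. There $e^\delta(1+1/\Delta)\approx7.9\times10^6$, while $\omega=500$ for any $k\le250$.

Dividing the bounds of Theorems 4 and 2 compares the true constants.

**Corollary 1.** *Let $\delta_h$ and $\delta_s$ be the dispersion bounds for heavy-hitter and full attention. Under the conditions of Theorems 2 and 4(ii), and with $G\ge1$,*
$$\frac{\lambda_X^*(\text{heavy-hitter})}{\lambda_X^*(\text{full})}\asymp\frac{\beta\big(\min\{k,e^{\delta_h}\}+1/\Delta\big)}{\min\{L,e^{\delta_s}\}},\qquad \frac{\lambda_W^*(\text{heavy-hitter})}{\lambda_W^*(\text{full})}\ge\max\Big\{\frac19,\frac1{2\Delta}\Big\}.$$

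The gain in input stability is therefore real, and it can be of order $L$. The exponential gain in $\lambda_W$ suggested by the earlier upper bounds does not occur for the optimal constants.

### 4.3 Stability without Separation

Theorem 4(ii) shows that a worst-case bound must diverge as $\Delta\to0$. A random perturbation of $W$ removes this divergence, with no change to the layer (Appendices D.1 and D.2).

**Theorem 5.** *Let $Z\in\mathbb R^{d\times d}$ have independent standard Gaussian entries, let $s>0$, and put $d_*=\min\{d,2\log L\}$.*

*(i) For all $X,V$ and all matrices $W,\bar W$, heavy-hitter attention satisfies*
$$\mathbb E\,\|\mathsf A_{W+sZ,V}(X)-\mathsf A_{\bar W+sZ,V}(X)\|_{2,1}\le\frac{\Upsilon L\Xi\,d_*^{1/4}}{s}\,\|W-\bar W\| .$$

*(ii) There is an absolute constant $c>0$ with the following property. For all $d\ge1$, $L\ge2$, $k\le\sqrt L$ and $s>0$, there are $X$, $V$ and $W\ne\bar W$ with $\|W\|,\|\bar W\|\le31s$ for which the left side is at least $c$ times the right side.*

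Part (i) assumes nothing about $\delta$, $\Delta$ or $\beta$. It even covers repeated tokens, for which the separation can be zero for every $W$. The proof uses the fact that top-$k$ attention, although discontinuous, is the gradient of a convex function of the query.

For input stability we perturb the scores themselves. Let $\mathsf A^s$ denote heavy-hitter attention on the scores $z^i_j+s\eta^i_j$, where the $\eta^i_j$ are independent exponential variables with mean 1 (Appendix D.3).

**Theorem 6.** *Suppose that $\sum_i\Pr(j\in S_i)\le\beta k$ for every key $j$, on both $X$ and $\bar X$. With the same noise in both evaluations,*
$$\mathbb E\|\mathsf A^s_{W,V}(X)-\mathsf A^s_{W,V}(\bar X)\|_{2,1}\le\Upsilon\big(\beta k+(\beta+1)G(k+8/s)\big)\|X-\bar X\|_{2,1},$$
$$\mathbb E\|\mathsf A^s_{W,V}(X)-\mathsf A^s_{\bar W,V}(X)\|_{2,1}\le\Upsilon L\Xi^3(k+8/s)\|W-\bar W\| .$$

The input constant does not involve $L$. So the advantage in Corollary 1 persists, with $k$ in place of $\mu$ and the noise scale in place of the separation.

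## 5 Conclusion

We have determined the stability constants of heavy-hitter attention. Dispersion and separation contribute separately, and small dispersion helps input stability but not query-key stability. Separation is necessary in the worst case, costs a single factor in a deep model, and can be replaced by noise in a single layer.

# Appendix

## A Discussion of Limitations

1. Our results concern stability constants. We prove no separation in training time and report no experiments.
2. The lower bounds hold in the stated parameter ranges. We do not claim that Theorems 1 and 6 are tight, and Theorem 1 remains exponential in depth through $\Lambda$.
3. Theorems 5 and 6 concern one layer, with the compared points chosen independently of the noise. Theorem 5 does not address changes of the input.

## B Lipschitz Continuity of the Loss: Technical Details

### B.1 Softmax with a fixed mask

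**Lemma S1.** *Let $w,\bar w\in\mathbb R^n$ have softmax vectors $p,\bar p$.*

1. *We have $\|p-\bar p\|_1\le\|w-\bar w\|_\infty$.*
2. *If $w$ and $\bar w$ have range at most $\delta$, then $\|p-\bar p\|_1\le\kappa_n\|w-\bar w\|_1$.*
3. *The sequence $n\kappa_n$ is nondecreasing.*
4. *We have $\mu/2\le k\rho\le\mu$ and $\kappa\le\min\{2\rho,1/2\}$. If $k\ge2$, then $k\kappa\ge\mu/2$.*

*Proof.* At a point with softmax $u$, the Jacobian is $J=\mathrm{diag}(u)-uu^\top$. The quantity $\|Jh\|_1=\sum_ju_j|h_j-\langle u,h\rangle|$ is at most the standard deviation of $h$ under $u$, hence at most $\|h\|_\infty$. Integrating along the segment from $w$ to $\bar w$ gives part 1.

Column $j$ of $J$ has $\ell_1$ norm $2u_j(1-u_j)$. If $u_1$ is the largest weight, then for $j\neq1$,
$$u_1(1-u_1)-u_j(1-u_j)=(u_1-u_j)(1-u_1-u_j)\ge0 .$$
The range stays at most $\delta$ along the segment, so $u_1=a/(a+n-1)$ for some $a\in[1,e^\delta]$. Hence $\|J\|_{1\to1}\le\kappa_n$, which gives part 2.

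For $a\ge1$, both $n/(a+n-1)$ and $(n-1)/(a+n-1)$ are nondecreasing in $n$. This gives part 3.

The bounds on $k\rho$ follow from $\max\{k,e^\delta\}\le e^\delta+k-1\le2\max\{k,e^\delta\}$. Finally, $\kappa$ is the maximum of $2t(1-t)$ over $t\in[1/k,\rho]$. It is at most $\min\{2\rho,1/2\}$, and for $k\ge2$ it is at least $\min\{\rho,1/2\}$. ∎

### B.2 Proof of Theorem 1

Fix a training input. Let $\varepsilon=\|\Theta-\bar\Theta\|$, and let $e_t$ be the largest distance between corresponding tokens of the two models after $t$ blocks. Then $e_0\le\varepsilon$. Corresponding scores in block $t+1$ differ by at most
$$2\Gamma\Xi e_t+\Xi^2\varepsilon.\tag{1}$$

Suppose the masks in this block agree. By Lemma S1(1), corresponding attention outputs differ by at most
$$\Xi\varepsilon+\Upsilon e_t+\Upsilon\Xi(2\Gamma\Xi e_t+\Xi^2\varepsilon).$$
After the first normalization, tokens therefore differ by at most
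$$\tilde e=\zeta\big[(1+\Upsilon(1+2G))e_t+(\Xi+\Upsilon\Xi^3)\varepsilon\big].$$
The MLP outputs differ by at most $\lambda_\sigma B^2\tilde e+2\lambda_\sigma B\Xi\varepsilon$. Adding the residual and normalizing gives
$$e_{t+1}\le\Lambda e_t+K\varepsilon.\tag{2}$$

*Case 1: $2(2\Gamma\Xi Q+\Xi^2)\varepsilon<\Delta$.* If the masks agree in the first $t$ blocks, then (2) gives $e_t\le Q\varepsilon$. So (1) is less than $\Delta/2$, and the masks in block $t+1$ agree as well. By induction, $e_\tau\le Q\varepsilon$. The model outputs differ by at most $(Q+\Xi)\varepsilon$.

*Case 2: $2(2\Gamma\Xi Q+\Xi^2)\varepsilon\ge\Delta$.* Both outputs have norm at most $\Xi$. They differ by at most $2\Xi\le(8GQ+4\Xi^3)\varepsilon/\Delta$.

Multiply by $\alpha$ and average over the training set. ∎

## C Sharp Constants: Technical Details

Write $h^i=z^i-\bar z^i$, and let $o_i$ be the distance between the two outputs at query $i$. If the input changes, put $\varepsilon_j=\|x_j-\bar x_j\|$. The identity $Xp-\bar X\bar p=(X-\bar X)p+\bar X(p-\bar p)$ and the bilinearity of the scores give
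$$o_i\le\Upsilon\sum_jp^i_j\varepsilon_j+\Upsilon\Xi\|p^i-\bar p^i\|_1,\qquad |h^i_j|\le\Gamma\Xi(\varepsilon_i+\varepsilon_j).\tag{3}$$
If $W$ changes instead, then
$$o_i\le\Upsilon\Xi\|p^i-\bar p^i\|_1,\qquad\|h^i\|_\infty\le\Xi^2\|W-\bar W\|.\tag{4}$$

Most of the lower bounds use tokens of the form
$$x_j=\tfrac\Xi2(1,a_j,b_j,c_j),\qquad a_j,b_j\in\mathbb R^n,\quad\|a_j\|,\|b_j\|,|c_j|\le1,\tag{5}$$
padded with zeros if needed. With these tokens we take $W(t,a,b,c)=\frac\Gamma2(0,0,a,0)$, and $V$ equal to $\Upsilon$ times the projection onto the $c$ coordinate. The scores are $z^i_j=G_0\langle b_j,a_i\rangle$, where $G_0=G/8$.

### C.1 Full and regular attention: proof of Theorem 2

*Upper bounds.* Regularity gives $\sum_ip^i_j\le k\rho\le\mu$ and $\sum_i\sum_{j\in S_i}(\varepsilon_i+\varepsilon_j)=2k\sum_j\varepsilon_j$. By (3) and Lemma S1,
$$\lambda_X^*\le\Upsilon(\mu+2k\kappa G)\le\Upsilon\mu(1+4G).$$
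By (4) and Lemma S1(1), $\lambda_W^*\le\Upsilon L\Xi^3$.

*Lower bound for $X$.* Use (5) with $n=1$ and all $a_i=1$. Let $b_1=u/G_0$ with $u\in[0,\delta]$, and $c_1=1$. For $j>1$ let $b_j=0$ and $c_j=-1$. Each of the $k$ queries attending to key 1 gives it weight $\pi=e^u/(e^u+k-1)$, and has output $\frac{\Upsilon\Xi}2(2\pi-1)$ in the $c$ coordinate. Consider two moves.

(a) Vary $u$. The input moves at speed $\Xi/(2G_0)$, and each of these outputs at speed $\Upsilon\Xi\pi(1-\pi)$. Maximizing over $u$ gives $\lambda_X^*\ge\Upsilon k\kappa G_0\ge\Upsilon\mu G/16$.

(b) Fix $u=\delta$ and change $c_1$ to $-1$. This gives $\lambda_X^*\ge\Upsilon k\rho\ge\Upsilon\mu/2$.

The larger of these bounds is at least $\Upsilon\mu(1+G)/18$.

*Lower bound for $W$.* Take $x_j=c_j\Xi e_1$ with signs $c_j$, $V=\Upsilon I$ and $W=te_1e_1^\top$. This is admissible for small $t$. At $t=0$, output $i$ moves at speed $\Upsilon\Xi^3v_i$, where $v_i$ is the variance of the signs under the uniform distribution on $S_i$. For independent uniform signs, $\mathbb Ev_i=1-1/k$. Some choice of signs thus has $\sum_iv_i\ge L(1-1/k)$. ∎

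### C.2 Heavy-hitter attention: proofs of Theorems 3 and 4(i)

The next lemma does not assume a positive separation.

**Lemma S2.** *Let $z,\bar z$ have dispersion at most $\delta$, top-$k$ sets $S,\bar S$ and weights $p,\bar p$. Put*
$$h=z-\bar z,\quad O=S\cap\bar S,\quad I=S\setminus\bar S,\quad J=\bar S\setminus S,\quad m=|I|=|J|,$$
*and $\gamma=\mathrm{sep}(z)+\mathrm{sep}(\bar z)$. Then $m\gamma\le|h|_{I\cup J}$, and*
$$\|p-\bar p\|_1\le\kappa\big(|h|_{S\cup\bar S}-m\gamma\big)+\frac{2m}k,\tag{6}$$
$$\|p-\bar p\|_1\le2\rho\,\big(m+|h|_O\big).\tag{7}$$

*Proof.* Let $t=\min_Sz$ and $\bar t=\min_{\bar S}\bar z$. For $a\in I$ and $b\in J$, we have $\bar z_a\le\bar t-\mathrm{sep}(\bar z)$ and $z_b\le t-\mathrm{sep}(z)$. Therefore
$$|h_a|+|h_b|\ge h_a-h_b\ge(z_a-t)+(\bar z_b-\bar t)+\gamma .$$
Summing over any matching of $I$ with $J$ gives
$$0\le\sum_{a\in I}(z_a-t)+\sum_{b\in J}(\bar z_b-\bar t)\le|h|_{I\cup J}-m\gamma .\tag{8}$$
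This proves the first assertion.

Next, let $u$ and $\bar u$ be softmax vectors on $S$ and $\bar S$ whose scores on $O$ are $z_O$ and $\bar z_O$. Suppose both give $O$ mass at least $c$, where $0\le c\le1-m/k$. We claim that
$$\|u-\bar u\|_1\le2(1-c)+\kappa|h|_O.\tag{9}$$
This is trivial if $c=0$. Otherwise $O$ is nonempty. Let $r,\bar r$ be the softmax vectors of $z_O,\bar z_O$. The vectors $u-cr$ and $\bar u-c\bar r$ are nonnegative, and each has mass $1-c$. By parts 2 and 3 of Lemma S1,
$$c\|r-\bar r\|_1\le\frac{k-m}k\,\kappa_{k-m}|h|_O\le\kappa|h|_O .$$
The triangle inequality gives (9).

To prove (6), keep the support $S$ and lower every score in $I$ to $t$. Let $u$ be the resulting weights. Define $\bar u$ in the same way by lowering the scores in $J$ to $\bar t$. The ranges remain at most $\delta$, so Lemma S1(2) and (8) give
$$\|p-u\|_1+\|\bar p-\bar u\|_1\le\kappa\big(|h|_{I\cup J}-m\gamma\big).$$
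Each lowered key has the smallest score in its support, and hence weight at most $1/k$. So (9) applies with $c=1-m/k$. Adding the two estimates proves (6).

To prove (7), apply (9) to $p,\bar p$ with $c=\max\{0,1-m\rho\}$. This is allowed because every weight is at most $\rho$, and $\rho\ge1/k$. Then use $\kappa\le2\rho$. ∎

*Proof of Theorem 3.* Since $\gamma\ge2\Delta$, we have $2m/k\le m\gamma/(k\Delta)$. By (6),
$$\|p-\bar p\|_1\le\kappa\big(|h|_{S\cup\bar S}-m\gamma\big)+\frac{m\gamma}{k\Delta}\le\max\Big\{\kappa,\frac1{k\Delta}\Big\}|h|_{S\cup\bar S}.\tag{10}$$

For the converse, consider $z(u)=(u,0,\dots,0,-\Delta,\dots,-\Delta)$ with $k-1$ zeros and $u\in[0,\delta]$. The derivative of its weights in $u$ has $\ell_1$ norm $2e^u(k-1)/(e^u+k-1)^2$. Hence $\xi^*\ge\kappa$. Exchanging coordinates $k$ and $k+1$ of $z(0)$ moves the scores by $2\Delta$ and the weights by $2/k$. Hence $\xi^*\ge1/(k\Delta)$. ∎

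*Proof of Theorem 4(i).* Every query satisfies
$$\|p^i-\bar p^i\|_1\le\frac\omega k\big(|h^i|_{S_i}+|h^i|_{\bar S_i}\big).$$
For $\Delta<1$, this follows from (10) and $k\kappa\le2\mu$. For $\Delta\ge1$, it follows from (7), because $2m\le m\gamma\le|h|_{I\cup J}$ and $k\rho\le\mu$.

Each key is used by at most $\beta k$ queries, so
$$\sum_ip^i_j\le\beta\mu,\qquad\sum_i\sum_{j\in S_i}(\varepsilon_i+\varepsilon_j)\le(1+\beta)k\sum_j\varepsilon_j .$$
The second bound also holds for the sets $\bar S_i$. Summing (3) over $i$ gives the bound on $\lambda_X^*$.

Now let $W$ change. If $S_i=\bar S_i$, then $\|p^i-\bar p^i\|_1\le\|h^i\|_\infty$. Otherwise $m\ge1$, and $2m\Delta\le|h^i|_{I\cup J}$ forces $\|h^i\|_\infty\ge\Delta$. In that case $\|p^i-\bar p^i\|_1\le2\le2\|h^i\|_\infty/\Delta$. Summing (4) over $i$ completes the proof. ∎

### C.3 Heavy-hitter attention: proof of Theorem 4(ii)

The bound $\lambda_X^*\le8\Pi$ follows from part (i), since $\beta+1\le2\beta$ and $\omega\le2\mu+1/\Delta$.

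Choose unit vectors $w_1,\dots,w_{L/k}\in\mathbb R^n$, with $n=O(\log L)$, such that $|\langle w_r,w_{r'}\rangle|\le1/2$ for $r\ne r'$ and $w_1$ is orthogonal to the others. Such vectors exist: apply Hoeffding's inequality to normalized random sign vectors, and give $w_1$ its own coordinate. Split $[L]$ into consecutive blocks $\mathcal K_1,\dots,\mathcal K_{L/k}$ of size $k$.

*Lower bound for $X$.* Use (5) with the following choices.

- Exactly $\beta k$ queries have $a_i=w_1$. The others receive vectors $w_r$ with $r\ge2$, each used at most $k$ times.
- For $j\in\mathcal K_r$, let $b_j=2\Delta w_r/G_0$, except that $b_1=(2\Delta+u)w_1/G_0$ with $u\in[0,\delta]$.
- Let $c_1=1$, and $c_j=-1$ for $j>1$.

A query with $a_i=w_r$ has scores in $[2\Delta,2\Delta+\delta]$ on $\mathcal K_r$, and at most $\Delta$ elsewhere. So the input is admissible. Moves (a) and (b) of Appendix C.1 now affect $\beta k$ queries. They give $\lambda_X^*\ge\Upsilon\beta\mu G/16$ and $\lambda_X^*\ge\Upsilon\beta\mu/2$.

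For a third move, set $u=0$ and exchange $b_1$ with $b_{k+1}$. The result is admissible, and the input moves by $2\sqrt2\,\Xi\Delta/G_0$. The $\beta k$ queries with $a_i=w_1$ replace key 1 by key $k+1$, so each of their outputs moves by $\Upsilon\Xi/k$. Thus
$$\lambda_X^*\ge\frac{\Upsilon\beta G}{16\sqrt2\,\Delta}\ge\frac{\Upsilon\beta G}{23\Delta}.$$
Together, the three bounds give $\Pi\le(16+2+23)\lambda_X^*$. None of these moves changes $WX$, so the mixed scores of each pair are separated too.

*Lower bounds for $W$.* Keep the vectors $a_i$, and set $b_j=4\Delta w_r/G_0$ for all $j\in\mathcal K_r$. The separation is then at least $2\Delta$ and the dispersion is zero. In each block, choose signs $c_j$ as evenly as possible, so that their variance is at least $8/9$.

Add to $W$ the matrix $t\,e_ce_1^\top$, where $e_c$ is the unit vector of the $c$ coordinate. This adds $t\Xi^2c_j/4$ to score $j$, and is admissible for small $t$. At $t=0$, every output moves at speed at least $\frac{\Upsilon\Xi}2\cdot\frac{\Xi^2}4\cdot\frac89$. Hence $\lambda_W^*\ge\Upsilon L\Xi^3/9$.

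Finally, take $k$ copies of each token $\pm\Xi w_r$ for $r\le L/(2k)$. Let $V=\Upsilon I$ and $W=-\bar W=(2\Delta/\Xi^2)I$. Under $W$ each token attends to its own copies, and under $\bar W$ to the copies of its negative. Both pairs are admissible. Each output moves by $2\Upsilon\Xi$, while $\|W-\bar W\|=4\Delta/\Xi^2$. Hence $\lambda_W^*\ge\Upsilon L\Xi^3/(2\Delta)$. ∎

## D Stability without Separation: Technical Details

### D.1 Proof of Theorem 5(i)

For $y\in\mathbb R^d$, define
$$F(y)=X\,\mathrm{softmax}_k(X^\top y),\qquad\Psi(y)=\max_{|S|=k}\log\sum_{j\in S}e^{\langle x_j,y\rangle}.$$
The function $\Psi$ is convex and Lipschitz, and the top-$k$ set attains the maximum. Away from the hyperplanes $\langle x_a-x_b,y\rangle=0$ with $x_a\ne x_b$, this set is locally constant. There $F$ is continuous and $\nabla\Psi=F$.

Let $\Psi_\epsilon$ be the convolution of $\Psi$ with a smooth probability density supported in the ball of radius $\epsilon$. Its gradient $F_\epsilon$ takes values in the convex hull of the tokens, and converges to $F$ almost everywhere as $\epsilon\to0$. Its Hessian $H$ is bounded and positive semidefinite.

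Fix $q,v\in\mathbb R^d$ and $r>0$. Let $Y=q+rg$, with $g$ a standard Gaussian vector. Gaussian integration by parts gives $\mathbb EH(Y)=r^{-1}\mathbb E[F_\epsilon(Y)g^\top]$. Consequently,
$$\mathbb E\operatorname{tr}H(Y)\le\frac{\mathbb E\max_j\langle x_j,g\rangle}r\le\frac{\Xi\sqrt{d_*}}r,\qquad\mathbb E\,v^\top H(Y)v\le\frac{\Xi\|v\|\,\mathbb E|\langle v,g\rangle|}r\le\frac{\Xi\|v\|^2}r .$$
The first chain uses $\mathbb E\|g\|\le\sqrt d$ and the Gaussian maximal inequality $\mathbb E\max_j\langle x_j,g\rangle\le\Xi\sqrt{2\log L}$.

A positive semidefinite matrix satisfies $\|Hv\|^2\le(\operatorname{tr}H)\,v^\top Hv$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|H(Y)v\|\le\Xi\,d_*^{1/4}\|v\|/r .$$
This holds for every $q$. Integrate along the segment from $q$ to $q+v$, and let $\epsilon\to0$ using dominated convergence:
$$\mathbb E\|F(q+v+rg)-F(q+rg)\|\le\Xi\,d_*^{1/4}\|v\|/r.\tag{11}$$

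If $x_i=0$, output $i$ does not depend on $W$. Otherwise apply (11) with $q=Wx_i$, $v=(\bar W-W)x_i$, $r=s\|x_i\|$ and $g=Zx_i/\|x_i\|$. Then $\|v\|/r\le\|W-\bar W\|/s$. Multiply by $\Upsilon$ and sum over $i$. ∎

### D.2 Proof of Theorem 5(ii)

We use the following known fact (see Chatterjee, 2014): there is an absolute constant $C_0$ such that the maximum of $N\ge2$ independent standard Gaussians has variance at most $C_0/\log N$. Take $V=\Upsilon I$ throughout.

*Step 0: bounded $d_*$.* The hypotheses imply $L\ge2k$. Use the tokens $\pm\Xi e_1$, each at least $k$ times, with $W=0$ and $\bar W=se_1e_1^\top$. On the event $-1<Z_{11}<0$, which has probability above $1/3$, every output moves by $2\Upsilon\Xi$. This proves the claim when $d_*$ is below any fixed absolute constant.

For large $d_*$, we build about $d_*^{1/4}$ groups of keys, and a short path of matrices along which each query visits many of them.

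*Step 1: the keys.* Put $n=d-3\ge d_*/2$, $N=\lceil e^{c_1d_*}\rceil$ and $M=\lfloor c_2d_*^{1/4}\rfloor$. Draw independent vectors $w_{ar}\sim\mathcal N(0,I_n/n)$ for $a\in[M]$ and $r\in[N]$. Let $\mathcal E$ be the event that they all have norm at most 2 and pairwise distances at least 1. Chi-square tail bounds give $\Pr(\mathcal E^c)\le2(MN)^2e^{-c_3n}$ for an absolute $c_3>0$.

Choose $c_1$ small, and then $c_2$ small. For all $d_*$ above an absolute constant,
$$M\ge4,\qquad MN\le e^{d_*/4}\le L/k,\qquad\Pr(\mathcal E)\ge\tfrac34,\qquad\frac{5C_0M^4}{\log N}\le\tfrac14 .$$

For an independent standard Gaussian $g'\in\mathbb R^n$, let $m_a=\max_r\langle w_{ar},g'\rangle$. Call $a$ *good* if
$$|m_a-m_{a'}|\le(a-a')^2/M^2\quad\text{for all }a'\in[M].$$
Given $g'$, the $m_a$ are independent and identically distributed, with variance at most $C_0\|g'\|^2/(n\log N)$. Thus $\mathbb E(m_a-m_{a'})^2\le2C_0/\log N$. By Chebyshev's inequality,
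$$\Pr(a\text{ is not good})\le\frac{2C_0M^4}{\log N}\cdot2\sum_{l\ge1}l^{-4}\le\tfrac14 .$$
The number $U\le M$ of good indices therefore satisfies $\mathbb E[U\mathbf 1_{\mathcal E}]\ge M/2$. Fix vectors $(w_{ar})$ in $\mathcal E$ for which $\mathbb E_{g'}U\ge M/2$.

Let $u_a=a/M$. Fill the sequence with the tokens
$$\tfrac\Xi3\,(1,u_a,u_a^2,w_{ar}),$$
using each at least $k$ times. Their norms lie in $[\Xi/3,\Xi]$, and distinct tokens are at least $\Xi/3$ apart.

*Step 2: the path.* Define
$$W_t=s(te_2-10e_3)e_1^\top,\qquad t\in\{-3+l/M:\ l=0,1,\dots,32M\}.$$
These matrices have norm at most $31s$, and their consecutive distances sum to $32s$.

Fix a query $i$. Write $Zx_i=\frac\Xi3\nu\,(g_1,g_2,g_3,g')$, where $\nu=3\|x_i\|/\Xi\in[1,3]$ and $(g_1,g_2,g_3,g')$ is a standard Gaussian vector. Up to a common positive factor and a common shift, the best score in group $a$ under $W_t+sZ$ is
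$$(t+\nu g_2)u_a-bu_a^2+\nu m_a,\qquad b=10-\nu g_3 .$$

The event $|g_2|,|g_3|\le1$ has probability above $2/5$ and is independent of $g'$. On this event, $b\in[7,13]$ and $t_a:=2bu_a-\nu g_2\in[-3,29]$. Let $a$ be good, and let $t$ be a grid point within $1/M$ of $t_a$. The best score of group $a$ exceeds that of any other group $a'$ by
$$b(u_a-u_{a'})^2+(t-t_a)(u_a-u_{a'})+\nu(m_a-m_{a'})\ \ge\ (7-1-3)\frac{(a-a')^2}{M^2}>0 .$$
So every good group contains the top-scoring token at some grid point.

*Step 3: the distance travelled.* Almost surely, distinct tokens have distinct scores at every grid point. The top $k$ keys are then copies of a single token, and output $i$ is $\Upsilon$ times that token. On the event above, this output takes at least $U$ distinct values along the grid. The expected sum of its consecutive distances is therefore at least
$$\frac25\Big(\frac M2-1\Big)\frac{\Upsilon\Xi}3\ge\frac{\Upsilon\Xi M}{30}.$$
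Sum over the $L$ queries and compare with the path length $32s$. For some consecutive pair $W,\bar W$, the expected output distance is at least
$$\frac{\Upsilon L\Xi M}{960\,s}\,\|W-\bar W\| .$$
Since $M\asymp d_*^{1/4}$, the proof is complete. ∎

### D.3 Proof of Theorem 6

Fix a query. Let $y=z+s\eta$ and $\bar y=\bar z+s\eta$, with top-$k$ sets $S,\bar S$. The difference $h=y-\bar y$ is deterministic, and ties have probability zero. Put $\pi_j=\Pr(j\in S)$, $\bar\pi_j=\Pr(j\in\bar S)$ and $m=|S\setminus\bar S|$.

Let $T_j$ be the $k$-th largest coordinate of $y$ other than $y_j$. It is independent of $\eta_j$, and almost surely $j\in S$ if and only if $y_j\ge T_j$. An exponential variable with mean 1 satisfies $\Pr(x\le\eta_j\le x+u)\le u\Pr(\eta_j\ge x)$ for all real $x$ and all $u\ge0$. Conditioning on $T_j$ gives
$$\Pr\big(0\le y_j-T_j\le2|h_j|\big)\le2\pi_j|h_j|/s.\tag{12}$$
The same bound holds for the barred quantities.

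Match $S\setminus\bar S$ with $\bar S\setminus S$. For a matched pair $(a,b)$, the numbers $y_a-y_b$ and $\bar y_b-\bar y_a$ are nonnegative and sum to $h_a-h_b$. If $|h_a|\ge|h_b|$, then
$$0\le y_a-T_a\le y_a-y_b\le2|h_a| .$$
Otherwise, in the same way, $0\le\bar y_b-\bar T_b\le2|h_b|$. Different pairs trigger different events of the form (12), so
$$\mathbb Em\le\frac2s\sum_j(\pi_j+\bar\pi_j)|h_j| .$$

Apply (6) to each realization of $y,\bar y$. Since $\gamma\ge0$, and $\kappa\le1/2$ whatever the dispersion,
$$\mathbb E\|p-\bar p\|_1\le\Big(\frac12+\frac4{ks}\Big)\sum_j(\pi_j+\bar\pi_j)|h_j|.\tag{13}$$

Now restore the query index. We have $\mathbb Ep^i_j\le\pi^i_j$, $\sum_j\pi^i_j=k$ and $\sum_i\pi^i_j\le\beta k$, and likewise with bars. Hence
$$\sum_{i,j}(\pi^i_j+\bar\pi^i_j)(\varepsilon_i+\varepsilon_j)\le2(1+\beta)k\sum_j\varepsilon_j .$$
Taking expectations in (3) and using (13) proves the first inequality. For the second, (13) gives $\mathbb E\|p^i-\bar p^i\|_1\le(k+8/s)\|h^i\|_\infty$, and we sum (4) over $i$. ∎
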